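\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assump}{Assumption}
\newenvironment{proof-sketch}{\par\noindent{\bf Proof Sketch\ }}{\hfill\BlackBox\\[2mm]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wa}{\mathsf{a}}
\newcommand{\wb}{\mathsf{b}}
\newcommand{\wc}{\mathsf{c}}
\newcommand{\wo}{\mathsf{o}}

\firstpageno{1}

\begin{document}

\title{Reinforcement Learning without Real-World Feedback\\ Can Be Doubly Exponentially Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
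\maketitle

\begin{abstract}%
\citet{zhong} showed that an agent trained on simulators can be deployed in a rich observation Markov decision process after polynomially many real-world episodes, none of which reveals a reward. Their hidden states move deterministically. We determine what remains of this guarantee when the transitions are random and their five main assumptions are kept. Every transition kernel has an \emph{order} $\nu\in[1,\infty]$, and for $\alpha$-smooth observation densities in dimension $d$ its optimal real-world sample complexity is $\epsilon^{-\max\{2\nu,\,2+d/\alpha\}}$, up to a logarithm. With horizon $H$ and $S$ states per layer, we construct kernels of finite order $2^{\Omega(HS)}$, and we show that no finite order exceeds $2^{\mathcal O(HS\min\{S,\log H\})}$. In particular, with 60 states per layer, 60 actions and constant accuracy, transfer can be possible and still require $4^{3^{H-3}}$ real-world episodes, on a problem that one episode with rewards would solve.
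\end{abstract}

\section{Introduction}

Rewards are easy to read off a simulator and can be hard to measure on a physical system. This motivates Sim-to-Real learning \emph{without feedback}, where the agent sees rewards during simulated training and must adapt to the real world from observations alone. \citet{zhong} formalized the problem for rich observation Markov decision processes (ROMDPs). All their environments share a hidden transition structure, and the optimal values are a Lipschitz function of the observation densities at the hidden states. Their algorithm is $\epsilon$-optimal after $\tilde{\mathcal O}(\epsilon^{-(2+d/\alpha)})$ real-world episodes, with at most polynomial dependence on the horizon and the numbers of states and actions.

That analysis needs deterministic transitions, so that each action sequence leads to a single state whose density can be sampled. When rewards are available, the restriction turned out to be unnecessary: it was imposed by \citet{krishnamurthy} and removed by \citet{jiang}. Without rewards, some condition is clearly needed, because random transitions can mix the densities so that they are no longer identifiable. One might hope that this is the only obstacle, and that a polynomial guarantee holds whenever the densities are identifiable and every state is easy to reach. Failing that, one might expect to pay no more than the cost of trying every action sequence, which is exponential in the horizon.

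We show that both expectations are false. We construct transitions under which the densities are always identifiable and every state is reached with probability at least $1/23$, while the real-world sample complexity is \emph{doubly} exponential in the horizon. The bound holds even if the agent knows everything that simulators could teach it. We also find the optimal exponent of $1/\epsilon$ for every transition kernel, and we prove that our example is close to the worst finite case. Finally, we locate the cause. The model asks only that the densities of different states be pairwise separated. If they are linearly independent, the exponent of \citet{zhong} is restored for every identifiable kernel.

\section{Related Work}

Our starting point is \citet{zhong}, who prove upper bounds only. Later theory for Sim-to-Real studies domain randomization \citep{chen22} and the transfer of exploration policies \citep{wagenmaker}, in models where the state is observed.

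For partially observed problems with rewards, \citet{jin} give a polynomial bound under deterministic transitions and pairwise separated observation distributions. The lower bounds that we know in this area are at most singly exponential \citep{krishnamurthy,chen23}. This includes the result of \citet{uehara} that latent determinism cannot be dropped from their model.

Deployment without rewards is closely related to parameter estimation in latent variable models. \citet{alexandrovich} prove that hidden Markov models with distinct emissions are identifiable when the transition matrix is ergodic and has full rank. The closest quantitative result is that of \citet{gordon}. A mixture of $k$ product distributions with $2k-1$ coordinates that are $\zeta$-separated, and with weights bounded below, can be estimated from $(1/\zeta)^{\mathcal O(k)}\epsilon^{-2}$ samples, and exponential dependence on $k$ is necessary. We use the same multilinear moments. \citet{zhang} give a singly exponential lower bound for estimating the transitions of a partially observed process. Exponents of $1/\epsilon$ above two are known for finite mixtures, where they can be governed by polynomial systems \citep{ho} and grow linearly with the number of merging components \citep{heinrich}. In our example the states stay separated, the transitions are known, and the exponent itself is exponential in the number of states.

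We borrow several ideas from algebra. \citet{belkin} used semialgebraic geometry to turn identifiability into a polynomial rate. Our order is a {\L}ojasiewicz exponent, and we bound it by quantifier elimination, following \citet{solerno} and \citet{basu22}. Those papers also show that repeated powering, as in $x_2=x_1^3$, $x_3=x_2^3,\dots$, makes such exponents exponentially large. \citet{zubia} encode polynomial systems in parameterized hidden Markov models to show that deciding identifiability is hard. Our task is to produce repeated powering from the transitions alone, while keeping identifiability for \emph{all} separated observation densities. To do so we exploit the freedom to change basis in a weighted automaton \citep{schutzenberger}.

\section{Problem Formulation}

We use the model of \citet{zhong} and allow the shared transitions to be random.

\subsection{Formal Setting}

The action set $\cA$ has size $A\ge2$. The hidden states form layers $\cS=\cS_1\sqcup\dots\sqcup\cS_H$, with $\cS_1=\{s_1\}$ and $S=\max_h|\cS_h|$. For $s\in\cS_h$ and $h<H$, the \emph{transition kernel} gives a distribution $T(\cdot\mid s,a)$ on $\cS_{h+1}$. Observations at layer $h$ lie in $\cX_h$. We take $\cX_1,\dots,\cX_H$ to be disjoint translates of the closed unit cube in $\R^d$, with union $\cX$.

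An environment $\theta$ has a density $D_{\theta,s}$ on $\cX_h$ for each $s\in\cS_h$, and rewards in $[0,1]$ with means $r_\theta(s,x,a)$. At step $h$ of an episode the agent sees $x_h\sim D_{\theta,s_h}$, chooses $a_h$, and moves to $s_{h+1}\sim T(\cdot\mid s_h,a_h)$. Let $V_\theta(\pi)$ be the expected total reward of a policy $\pi$. The optimal values satisfy
$$Q^*_{\theta,s}(x,a)=r_\theta(s,x,a)+\sum_{s'}T(s'\mid s,a)V^*_\theta(s'),\qquad V_\theta^*(s)=\E_{x\sim D_{\theta,s}}\max_aQ^*_{\theta,s}(x,a),$$
where the sum is omitted at layer $H$.

The simulators and the real world $\theta_R$ are independent draws from a prior $\mu$. An algorithm runs finitely many simulator episodes, in which it sees rewards, and at most $N$ real-world episodes, in which it does not. It may choose all actions adaptively. It then outputs a policy $\hat\pi$, possibly history dependent. The \textbf{goal} is
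\begin{equation}\label{eq:goal}
\E\big[V^*_{\theta_R}(s_1)-V_{\theta_R}(\hat\pi)\big]\le\epsilon .
\end{equation}
Under the assumptions below, values lie in $[0,1]$. A PAC guarantee with accuracy and failure probability $\epsilon/2$ therefore implies (\ref{eq:goal}), so our lower bounds also apply to PAC guarantees.

\subsection{Main Assumptions}

The five assumptions are those of \citet{zhong}, with the same numbering. Write $D_\theta=(D_{\theta,s})_{s\in\cS}$ and $\|D\|_\infty=\max_s\sup_x|D_s(x)|$. A \emph{predictor} is a function $f(D,x,a)$ with values in $[0,1]$.

\begin{assump}\label{A1}
(Reactiveness). $Q^*_{\theta,s}(x,a)$ takes the same value $Q^*_\theta(x,a)$ at all states $s$ with $D_{\theta,s}(x)>0$.
\end{assump}

\begin{assump}\label{A2}
(Realizability). The agent is given a class $\cF$ of $F$ predictors, and some $f^*\in\cF$ satisfies $f^*(D_\theta,x,a)=Q^*_\theta(x,a)$ wherever the right side is defined.
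\end{assump}

\begin{assump}\label{A3}
(Smoothness). For some $\alpha>1$, each $D_{\theta,s}$, extended by zero to $\R^d$, has partial derivatives of order $l=\lceil\alpha\rceil-1$ that are $(\alpha-l)$-H\"older with constant $C_\alpha$.
\end{assump}

\begin{assump}\label{A4}
(Lipschitz predictors). $|f(D,x,a)-f(D',x,a)|\le C_L\|D-D'\|_\infty$ for every $f\in\cF$ and all $D,D',x,a$.
\end{assump}

\begin{assump}\label{A5}
(Distinguishability). $\|D_{\theta,s}-D_{\theta,s'}\|_\infty>\zeta$ for all $\theta$ and all $s\ne s'$.
\end{assump}

To exclude degenerate classes, we take $C_L\ge1$ and $C_\alpha\ge C_0$, where $C_0=C_0(d,\alpha)$ is fixed in Appendix~\ref{app:rate}. The \emph{real-world sample complexity} $N_T(\epsilon)$ is the least $N$ for which some algorithm achieves (\ref{eq:goal}) on every problem that has kernel $T$ and satisfies Assumptions~\ref{A1}--\ref{A5}. It is infinite if no such $N$ exists. The algorithm may depend on $T$, although ours uses $T$ only to set its sample size.

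\section{Methodology}

We first attach a finite-dimensional invariant to each kernel. We then construct kernels for which it is large, and describe an algorithm whose rate it controls.

\subsection{The Order of a Transition Kernel}

A \emph{path} is an action sequence $p\in\cA^{H-1}$, and $\E_p$ denotes expectation over the states visited when $p$ is executed. Replace the density at each state $s$ by a real number $z_s$. The \emph{moments} of $z\in\R^{\cS}$ are
$$m_{p,I}(z)=\E_p\prod_{h\in I}z_{s_h},\qquad p\in\cA^{H-1},\quad I\subseteq\{1,\dots,H\},$$
and $m(z)$ is the vector of all of them. Call $z$ \emph{separated} if its entries are distinct within each layer. Call $T$ \emph{identifiable} if $m$ is injective on separated vectors.

Let $\cZ_\rho$ be the set of $z\in[-1,1]^{\cS}$ whose entries within each layer are at least $\rho$ apart, and put
$$\omega_\rho(t)=\min\big\{\|m(z)-m(z')\|_2:\ z,z'\in\cZ_\rho,\ \|z-z'\|_2\ge t\big\}.$$

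\begin{proposition}\label{prop:order}
Let $T$ be identifiable. There is a rational number $\nu\ge1$ such that, for every sufficiently small $\rho>0$, $\omega_\rho(t)=\Theta(t^\nu)$ as $t\to0$. It satisfies
$$\nu\le2^{\mathcal O(HS\min\{S,\ \log 2H\})},$$
with an absolute constant in the exponent. If $T$ is deterministic or $H\le3$, then $\nu=1$.
\end{proposition}

We call $\nu$ the \emph{order} of $T$. A kernel that is not identifiable has order $\infty$.

\subsection{Kernels of Large Order}\label{sec:construction}

The order involves all separated vectors, so a construction cannot tie two entries of $z$ together or fix an entry at a convenient value. The agent can also combine actions that were designed for different purposes. We arrange that the moments reveal everything except certain scale factors, and that the layers force equations on those factors.

A \textbf{cell} is a finite set $\cC$ of states with functions $u_1,u_2,\dots$ (its \emph{inputs}) and $v_1,v_2,\dots$ (its \emph{outputs}) from $\cC$ to $[-1,1]$. Put $u_0=v_0=1$. The matrix of $z$ on $\cC$ is
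$$M_\cC(z)_{ij}=\frac1{|\cC|}\sum_{s\in\cC}u_i(s)\,z_s\,v_j(s),\qquad i,j\ge0.$$
We require that $M_\cC$ be injective on $\R^\cC$ and that $M_\cC(\mathbf 1)=E_{00}$. Here $E_{ij}$ is the matrix whose only nonzero entry is a one at $(i,j)$.

The initial state is a cell without inputs or outputs. A \emph{source} has two states, no input, and one output taking the values $\pm1$. A \emph{sink} has two states, no output, and one input taking the values $\pm1$. The remaining cells are \emph{gates}, supplied by the next lemma. The \emph{diagonal} of a gate matrix is $(M_{11},\dots,M_{rr})$, without $M_{00}$.

\begin{lemma}\label{lm:gate}
Let $r\ge2$, and let $\cK\subseteq\R^r$ be a subspace containing $\mathbf 1$. There is a cell with $r$ inputs, $r$ outputs and $r^2+r+1+\dim\cK$ states such that:

1. the range of $M_\cC$ is the set of all matrices whose diagonal lies in $\cK$;

2. if $z$ has distinct entries, then the diagonal of $M_\cC(z)$ is nonzero;

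3. some $z$ with distinct entries has diagonal $\mathbf 1$.
\end{lemma}

We fix two gates. The \emph{equality gate} has $r=2$, $\cK=\R\mathbf 1$ and 8 states. The \emph{progression gate} has $r=4$ and 23 states, and its $\cK$ is the space of arithmetic progressions.

Each layer is a disjoint union of cells. A \textbf{wire} from layer $h$ to layer $h+1$ has its own source in layer $h$ and its own sink in layer $h+1$. It carries the output of that source, the input of that sink, and possibly some gate outputs in layer $h$ and gate inputs in layer $h+1$. Every input and output lies on exactly one wire. Some wires are declared \emph{grounded}. From a state $s$ in a cell $\cC$, the following \textbf{moves} lead to a state $s'$ in a cell $\cC'$ of the next layer.
\begin{itemize}
\item \emph{Jump} to any $\cC'$. The probability of $s'$ is $1/|\cC'|$.
\item \emph{Pass} from an output $v_j$ of $\cC$ to an input $u_i$ of $\cC'$ on the same wire. The probability of $s'$ is $(1+v_j(s)u_i(s'))/|\cC'|$.
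\item \emph{Probe} the sink $\cC'$ of a grounded wire. The probability of $s'$ is $(1+u_1(s'))/2$.
\end{itemize}
These are probability distributions, since inputs have mean zero. At each cell we label the available moves by actions, repeating moves if necessary. This defines a kernel. A path determines which cells are visited, while the states inside them are random.

Now fix $H\ge4$ and $w\ge1$, and let $L=w(H-3)$. For each $2\le h<H$, run a grounded wire from layer $h$ to layer $h+1$. We denote all these wires by $\wo$. Run one more grounded wire $\wb_0$ from layer 3 to layer 4. Place \textbf{stages} $k=1,\dots,L$ in layers $3,\dots,H-1$, in order, with $w$ stages per layer. Stage $k$ has an ungrounded wire $\wa_k$ entering its layer, two ungrounded wires $\wb_k,\wc_k$ leaving it, and three gates. In the table, the $i$th pair names the wires that carry $u_i$ and $v_i$.
\begin{center}
\begin{tabular}{ll}
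\hline
Gate & (input wire, output wire)\\
\hline
equality & $(\wa_k,\wo),\ (\wo,\wb_k)$\\
equality & $(\wa_k,\wb_k),\ (\wo,\wc_k)$\\
progression & link, $(\wo,\wb_k),\ (\wo,\wc_k),\ (\wa_k,\wc_k)$\\
\hline
\end{tabular}
\end{center}
The link is $(\wo,\wb_{k-1})$ if $\wb_{k-1}$ leaves the layer of stage $k$, and $(\wb_{k-1},\wo)$ if it enters that layer. Call the resulting kernel $T_{H,w}$.

\subsection{Meta-Policy Learning and Deployment}

Let $\cD$ be the set of density vectors that satisfy Assumption~\ref{A3} and whose components are at least $\zeta$ apart. We use a finite set $\cG$ of functions $\cX\to[-1,1]$, which contains the constant $1$ and is given by Lemma~\ref{lm:tests}. We also use a bounded, compactly supported $K:\R^d\to\R$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$ \citep{tsybakov}. For $n\ge3$, set
$$\eta=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\qquad b=\eta^{1/\alpha},\qquad K_y(x)=b^{-d}K\Big(\frac{x-y}{b}\Big).$$

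A \emph{coarse statistic} is a path together with a product $\prod_hg_h(x_h)$, where all $g_h\in\cG$. A \emph{fine statistic} has one factor replaced by $K_y(x_h)$, where $y$ belongs to a grid of mesh $\eta$ in $\cX_h$. Let $\Phi_{T,D}$ be the vector of the means of all statistics under kernel $T$ and densities $D$. We measure such vectors in the norm
$$\|\Phi\|_*=\sqrt n\,\max_{\text{coarse}}|\Phi|+\eta^{-1}\max_{\text{fine}}|\Phi|.$$

\begin{algorithm}[ht]
\caption{Moment-Deploy($T',f,n$)}\label{alg:deploy}
\begin{algorithmic}[1]
\STATE Execute every path $n$ times, and let $\hat\Phi$ be the empirical means of the statistics.
\STATE Choose $\hat D\in\cD$ that minimizes $\|\Phi_{T',\hat D}-\hat\Phi\|_*$ to within $1$.
\RETURN the policy $x\mapsto\arg\max_af(\hat D,x,a)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Select($\cF,n,\epsilon$)}\label{alg:select}
\begin{algorithmic}[1]
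\STATE Let $\cT$ be a finite set of kernels that approximates every kernel on $\cS$ to within total variation $1/n$ in each row.
\STATE Draw $B=\lceil8H^2\epsilon^{-2}\log(2F|\cT|)\rceil$ simulators.
\STATE For each simulator and each $(T',f)\in\cT\times\cF$, call Moment-Deploy($T',f,n$) on that simulator, run the resulting policy once, and record its total reward.
\RETURN the pair with the largest average reward.
\end{algorithmic}
\end{algorithm}

\textbf{Select} (Algorithm~\ref{alg:select}) rehearses deployment on the simulators. \textbf{Moment-Deploy} (Algorithm~\ref{alg:deploy}) is then called once in the real world with the selected pair. It uses $nA^{H-1}$ episodes and no rewards. We make no attempt to save simulator episodes or computation.

\section{Result}

Our main theorem is the lower bound for the kernels of Section~\ref{sec:construction}. The theorem after it shows that the order determines the rate for every kernel.

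\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for all integers $H\ge4$ and $w\ge1$, with $T=T_{H,w}$.

1. $S,A\le60w$, and every state is reached with probability at least $1/23$ by some path.

2. The order of $T$ is exactly $3^{w(H-3)}$, and $N_T(\epsilon)<\infty$ for all $\epsilon,\zeta>0$.

3. For all $\epsilon,\zeta\le c/w$,
$$N_T(\epsilon)\ \ge\ \Big(\frac{c}{w\epsilon}\Big)^{2\cdot3^{w(H-3)}}.$$
This bound holds on a problem with two environments and one predictor, even for an agent that knows the entire problem except the draw of $\theta_R$. One real-world episode with rewards would solve that problem exactly.
\end{theorem}

\begin{theorem}[Rate for Every Kernel]\label{thm:rate}
Let $T$ have order $\nu$. The constants $c,C>0$ below depend only on $T,d,\alpha,C_\alpha,C_L,\zeta$.

1. If $\nu<\infty$, then for every $\zeta>0$ and $\epsilon\le1/2$,
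$$N_T(\epsilon)\le C\Big(\epsilon^{-2\nu}+\epsilon^{-(2+d/\alpha)}\log\frac1\epsilon\Big).$$

2. For all sufficiently small $\zeta$ and $\epsilon$, $N_T(\epsilon)\ge c\,\epsilon^{-\max\{2\nu,\,2+d/\alpha\}}$ if $\nu<\infty$, and $N_T(\epsilon)=\infty$ if $\nu=\infty$.

3. Suppose that $\nu<\infty$, and restrict the problems to those with
\begin{equation}\label{eq:indep}
\Big\|\sum_{s\in\cS_h}q_sD_{\theta,s}\Big\|_\infty\ge\zeta\|q\|_\infty\qquad\text{for all }\theta,\ h\text{ and }q\in\R^{\cS_h}.
\end{equation}
Then the bound in part 1 holds without the term $\epsilon^{-2\nu}$.
\end{theorem}

\begin{proof-sketch}[Theorem~\ref{thm:main}]
The argument has four steps. Full proofs are in the appendices.

\noindent\textbf{(1)} The moments determine the matrices of all cells, up to one nonzero scale factor per wire. On grounded wires the factor is one.

\noindent\textbf{(2)} If $\wb_k$ has factor $\lambda_k$, the equality gates force the factors $\lambda_k^{-1}$ and $\lambda_k^2$ on $\wa_k$ and $\wc_k$. The diagonal of the progression gate is then multiplied termwise by $(\lambda_{k-1}^{\pm1},\lambda_k,\lambda_k^2,\lambda_k^3)$.

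\noindent\textbf{(3)} A nonzero arithmetic progression times $(1,\lambda,\lambda^2,\lambda^3)$ is an arithmetic progression only if $\lambda=1$. Since $\lambda_0=1$, all factors equal one and $T$ is identifiable.

\noindent\textbf{(4)} The product in (3) can miss being a progression by as little as $|\lambda-1|^3$. A discrepancy $t$ at the last stage is therefore cubed $L$ times before it reaches $\wb_0$, which is the only place where it can be detected. We let the correct first action depend on that discrepancy.
\end{proof-sketch}

Taking $w=1$, $\zeta=c$ and $\epsilon=c/2$ gives $N_T(\epsilon)\ge4^{3^{H-3}}$, with every parameter other than $H$ held constant. So the guarantee of \citet{zhong} does not extend to identifiable random transitions, even if one allows a factor $\exp(\mathrm{poly}(H,S,A))$.

Proposition~\ref{prop:order} and Theorem~\ref{thm:rate} show that the example is nearly extremal. The largest finite exponent of $1/\epsilon$ is $2^{\Theta(H)}$ for fixed $S,A\ge60$, and it is $2^{\Theta(S)}$ for fixed $H\ge4$ and $A\ge S$. The condition $H\ge4$ is sharp, because every identifiable kernel with $H\le3$ has exponent $2+d/\alpha$. In general, the exponent of \citet{zhong} remains valid for all $\zeta>0$ exactly when $\nu\le1+d/(2\alpha)$. Above that threshold, smoother densities do not improve the rate.

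\section{Conclusion \& Future Work}

We have determined the optimal exponent of $1/\epsilon$ for Sim-to-Real learning without feedback under arbitrary hidden transitions. Random transitions can make the real-world sample complexity doubly exponential while leaving it finite, even when states are easy to reach and pairwise easy to distinguish. Linear independence of the observation densities restores the deterministic exponent.

Two questions remain. When $H$ and $S$ both grow, our bounds on the logarithm of the largest finite order differ by a factor $\min\{S,\log H\}$. Also, the constants in Theorem~\ref{thm:rate} come from compactness. It would be useful to find checkable conditions on $T$ under which they are polynomial in $H$, $S$ and $A$.

\begin{thebibliography}{99}

\bibitem[Alexandrovich et al.(2016)]{alexandrovich}
G.~Alexandrovich, H.~Holzmann and A.~Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103, 2016.

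\bibitem[Basu and Mohammad-Nezhad(2022)]{basu22}
S.~Basu and A.~Mohammad-Nezhad. Improved effective {\L}ojasiewicz inequality and applications. arXiv:2211.10034, 2022.

\bibitem[Basu et al.(2006)]{bpr}
S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Belkin and Sinha(2010)]{belkin}
M.~Belkin and K.~Sinha. Polynomial learning of distribution families. In \emph{FOCS}, 2010.

\bibitem[Chen et al.(2023)]{chen23}
F.~Chen, H.~Wang, C.~Xiong, S.~Mei and Y.~Bai. Lower bounds for learning in revealing POMDPs. In \emph{ICML}, 2023.

\bibitem[Chen et al.(2022)]{chen22}
X.~Chen, J.~Hu, C.~Jin, L.~Li and L.~Wang. Understanding domain randomization for sim-to-real transfer. In \emph{ICLR}, 2022.

\bibitem[Gordon et al.(2023)]{gordon}
S.~L.~Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani and L.~J.~Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

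\bibitem[Heinrich and Kahn(2018)]{heinrich}
P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Ho and Nguyen(2016)]{ho}
N.~Ho and X.~Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Annals of Statistics}, 44, 2016.

\bibitem[Jiang et al.(2017)]{jiang}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~E.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.

\bibitem[Jin et al.(2020)]{jin}
C.~Jin, S.~M.~Kakade, A.~Krishnamurthy and Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. In \emph{NeurIPS}, 2020.

\bibitem[Krishnamurthy et al.(2016)]{krishnamurthy}
A.~Krishnamurthy, A.~Agarwal and J.~Langford. PAC reinforcement learning with rich observations. In \emph{NeurIPS}, 2016.

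\bibitem[Sch\"utzenberger(1961)]{schutzenberger}
M.~P.~Sch\"utzenberger. On the definition of a family of automata. \emph{Information and Control}, 4, 1961.

\bibitem[Solern\'o(1991)]{solerno}
P.~Solern\'o. Effective {\L}ojasiewicz inequalities in semialgebraic geometry. \emph{Applicable Algebra in Engineering, Communication and Computing}, 2, 1991.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Uehara et al.(2022)]{uehara}
M.~Uehara, A.~Sekhari, J.~D.~Lee, N.~Kallus and W.~Sun. Computationally efficient PAC RL in POMDPs with latent determinism and conditional embeddings. arXiv:2206.12081, 2022.

\bibitem[Wagenmaker et al.(2024)]{wagenmaker}
A.~Wagenmaker, K.~Huang, L.~Ke, B.~Boots, K.~Jamieson and A.~Gupta. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. arXiv:2410.20254, 2024.

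\bibitem[Wang(1980)]{wang}
S.~S.-S.~Wang. A Jacobian criterion for separability. \emph{Journal of Algebra}, 65, 1980.

\bibitem[Zhang et al.(2026)]{zhang}
J.~Zhang, S.~Amin, J.~Zhang and P.~Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.

\bibitem[Zhong et al.(2019)]{zhong}
Y.~Zhong, A.~A.~Deshmukh and C.~Scott. PAC reinforcement learning without real-world feedback. arXiv:1909.10449, 2019.

\bibitem[Zubia and Jansen(2026)]{zubia}
M.~Zubia and N.~Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Proposition \ref{prop:order}}

We use three standard facts.

\noindent\textbf{(F1)} Suppose a subset of $\R^2$ is defined by existentially quantifying $k$ real variables in a Boolean combination of polynomial inequalities of degree at most $\Delta\ge2$. Then it has a quantifier-free description by finitely many polynomials of degree $\Delta^{\mathcal O(k)}$. This degree bound does not depend on the number of inequalities \citep[Theorem 14.16]{bpr}.

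\noindent\textbf{(F2)} A positive semialgebraic function on $(0,t_0)$ equals $(c+o(1))t^{\kappa}$ as $t\to0$, for some $c>0$ and rational $\kappa$. This is the leading term of its Puiseux expansion.

\noindent\textbf{(F3)} If a $C^1$ map on an open set is injective and has injective derivative everywhere, then its restriction to any compact subset has a Lipschitz inverse. Otherwise there are pairs of points whose difference quotients tend to zero. Along a subsequence they converge to a common point, by injectivity, and their directions converge to a null vector of the derivative.

\bigskip

\begin{proof}[Proposition \ref{prop:order}]
Take $\rho$ small enough that $\cZ_\rho$ has nonempty interior. For small $t>0$, compactness and identifiability give $0<\omega_\rho(t)<\infty$. The epigraph of $\omega_\rho$ consists of the $(t,y)$ with $t>0$, $y\ge0$ and
\begin{equation}\label{eq:epi}
\exists z,z'\in\cZ_\rho:\quad\|z-z'\|_2^2\ge t^2,\quad\|m(z)-m(z')\|_2^2\le y^2 .
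\end{equation}
By (F1) and (F2), $\omega_\rho(t)=(c+o(1))t^{\kappa_\rho}$. Since $m$ is Lipschitz on $\cZ_\rho$, we have $\kappa_\rho\ge1$.

Each point $(t,\omega_\rho(t))$ lies on the boundary of the epigraph, so some nonzero polynomial of the quantifier-free description vanishes there. One such polynomial vanishes along a sequence $t\to0$. Two of its monomials $t^iy^j$ must have the same value of $i+\kappa_\rho j$, or else a single monomial would dominate. Hence $\kappa_\rho$ is a ratio of positive integers bounded by the degree in (F1). It therefore lies in a finite set that does not depend on $\rho$. As $\rho$ decreases, $\kappa_\rho$ cannot decrease, so it is eventually a constant $\nu$.

Formula (\ref{eq:epi}) has at most $2HS$ quantified variables and degree at most $2H$. This gives $\nu\le(2H)^{\mathcal O(HS)}$. For a second bound, put $G_1(s_1,s_1)=1+z_{s_1}z'_{s_1}$ and
$$G_{h+1}(u,u')=(1+z_uz'_{u'})\sum_{a\in\cA}\ \sum_{s,s'\in\cS_h}G_h(s,s')\,T(u\mid s,a)\,T(u'\mid s',a).$$
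Expanding the products shows that $\langle m(z),m(z')\rangle=\sum_{u,u'\in\cS_H}G_H(u,u')$. Introduce these quantities as additional variables for the pairs $(z,z)$, $(z,z')$ and $(z',z')$. Then (\ref{eq:epi}) becomes a formula of degree three in $\mathcal O(HS^2)$ variables, and $\nu\le2^{\mathcal O(HS^2)}$.

If $T$ is deterministic and identifiable, every state is reachable. Each $z_s$ is then a coordinate of $m(z)$, so $\nu=1$.

If $H\le3$, let $\tilde m$ consist of $z_{s_1}$ and the moments with $1\notin I$. It is a subvector of $m$ that determines $m$, so it is injective on the open set of separated vectors. It has degree at most two, so $\tilde m(z+v)-\tilde m(z-v)=2\tilde m'(z)v$. (This is the identity behind the quadratic case of the Jacobian conjecture, due to \citealp{wang}.) Taking $v$ small shows that $\tilde m'(z)$ is injective, and (F3) gives $\nu=1$.
\end{proof}

Because $\omega_\rho$ is nondecreasing and $\cZ_\rho$ is bounded, the proposition implies that for every $\rho>0$,
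\begin{equation}\label{eq:loj}
\|z-z'\|_\infty\le C_{T,\rho}\,\|m(z)-m(z')\|_\infty^{1/\nu}\qquad\text{for all }z,z'\in\cZ_\rho .
\end{equation}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

In this appendix, constants may depend on $T,d,\alpha,C_\alpha,C_L,\zeta$. Densities that satisfy Assumption~\ref{A3} vanish outside a unit cube, so their derivatives up to order $\lceil\alpha\rceil-1\ge1$ are uniformly bounded. In particular the densities are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, $\cD$ is compact. Lemmas~\ref{lm:tests} and~\ref{lm:estimate} give the upper bounds, and Lemmas~\ref{lm:twopoint} and~\ref{lm:kl} give the lower bounds.

\begin{lemma}\label{lm:tests}
There are $\rho>0$ and a finite set $\cG\ni1$ of measurable functions $\cX\to[-1,1]$ with the following properties.

1. For all $D,D'\in\cD$, some $g\in\cG$ puts both $(\int gD_s)_{s}$ and $(\int gD'_s)_{s}$ in $\cZ_\rho$.

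2. If $D\in\cD$ satisfies (\ref{eq:indep}), the vectors $Z_s=(\int gD_s)_{g\in\cG}$ are linearly independent within each layer.
\end{lemma}

\begin{proof}[Lemma \ref{lm:tests}]
Fix $D,D'$. For $s\ne s'$, each equation $\int g(D_s-D_{s'})=0$ or $\int g(D'_s-D'_{s'})=0$ defines a proper subspace of the bounded functions. Some $g$ with values in $[-1,1]$ avoids these finitely many subspaces. It separates the states by a positive margin on a neighborhood of $(D,D')$, and finitely many such neighborhoods cover $\cD\times\cD$. This proves part 1.

If $D$ satisfies (\ref{eq:indep}), finitely many functions witness the linear independence in each layer, and they also do so near $D$. The set of such $D$ is compact, so we need to add only finitely many functions to $\cG$.
\end{proof}

\begin{lemma}\label{lm:estimate}
Let $\nu<\infty$, and let each row of $T'$ be within total variation $1/n$ of the corresponding row of $T$. In an environment with densities $D\in\cD$, Moment-Deploy satisfies
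$$\E\|\hat D-D\|_\infty\le C\big(n^{-1/(2\nu)}+\eta\big).$$
If $\cD$ is restricted to the vectors that satisfy (\ref{eq:indep}), the bound is $C\eta$.
\end{lemma}

\begin{proof}[Lemma \ref{lm:estimate}]
\emph{Sampling error.} There are $\mathcal O(1)$ coarse statistics, each bounded by one. There are $\mathcal O(\eta^{-d})$ fine statistics, each with absolute value and second moment at most $Cb^{-d}$. Since $b^{-d}\log n/n=\eta^2$, Bernstein's inequality and a union bound give $\E\|\hat\Phi-\Phi_{T,D}\|_*\le C$.

Conditional on the states, each statistic has mean bounded by $C$. Replacing $T$ by $T'$ thus changes each mean by at most $C/n$, uniformly over $\cD$, and this is $\mathcal O(1)$ in the norm $\|\cdot\|_*$. The choice of $\hat D$ now gives $\E\|\Phi_{T,\hat D}-\Phi_{T,D}\|_*\le C$. Let $\delta_1$ and $\delta_2$ be the largest absolute values of the coarse and fine coordinates of $\Phi_{T,\hat D}-\Phi_{T,D}$. Then
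\begin{equation}\label{eq:deltas}
\E\delta_1\le Cn^{-1/2},\qquad\E\delta_2\le C\eta .
\end{equation}

\emph{Coarse step.} Choose $g$ for the pair $(D,\hat D)$ by Lemma~\ref{lm:tests}, and put $z_s=\int gD_s$ and $\hat z_s=\int g\hat D_s$. Their moments are means of coarse statistics. By (\ref{eq:loj}),
\begin{equation}\label{eq:coarse}
\|z-\hat z\|_\infty\le C\delta_1^{1/\nu}.
\end{equation}

\emph{Fine step.} Fix $h$. Let $J(z)$ be the matrix with rows $(p,I)$, $h\notin I$, columns $s\in\cS_h$, and entries $\E_p[\mathbf 1\{s_h=s\}\prod_{k\in I}z_{s_k}]$. If $J(z)v=0$, adding a small multiple of $v$ to layer $h$ of $z$ preserves separation and all moments. Hence $v=0$. By compactness, the least singular value of $J$ is bounded below on $\cZ_\rho$.

For a grid point $y\in\cX_h$, put $q_s=\int K_yD_s$ and $\hat q_s=\int K_y\hat D_s$ for $s\in\cS_h$. These numbers are bounded by $C$. The entries of $J(z)q$ and $J(\hat z)\hat q$ are means of fine statistics, so
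$$\|J(z)(q-\hat q)\|_\infty\le\delta_2+\|(J(z)-J(\hat z))\hat q\|_\infty\le\delta_2+C\|z-\hat z\|_\infty .$$
Taylor's theorem and the vanishing moments of $K$ give $|q_s-D_s(y)|\le Cb^\alpha=C\eta$, and likewise for $\hat D$. Since the densities are uniformly Lipschitz, we can pass from the grid to all of $\cX_h$. Thus
$$\|\hat D-D\|_\infty\le C\big(\eta+\delta_2+\|z-\hat z\|_\infty\big).$$
Together with (\ref{eq:deltas}), (\ref{eq:coarse}) and Jensen's inequality, this proves the first claim.

\emph{Independent densities.} Since $n^{-1/2}\le\eta$, it suffices to improve (\ref{eq:coarse}) to $C\delta_1$. Let $\mathcal U$ be the set of arrays $(Z_s)_{s\in\cS}$ of vectors in $\R^\cG$ that are linearly independent within each layer and whose coordinate at $g=1$ equals one. It is an open subset of an affine space. The coarse means are the entries of the tensors $\Psi_p(Z)=\E_p\bigotimes_hZ_{s_h}$.

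The map $\Psi=(\Psi_p)_p$ is injective on $\mathcal U$. Indeed, if $Z\ne Z'$ had the same image, a generic linear functional on $\R^\cG$ would send them to distinct separated vectors with the same moments.

Suppose the derivative of $\Psi$ at $Z$ vanishes in a tangent direction $\dot Z$. By linear independence, there are matrices $X_h$, with zero row at $g=1$, such that $X_hZ_s=\dot Z_s$ for $s\in\cS_h$. The curve $Z_s(t)=e^{tX_h}Z_s$ stays in $\mathcal U$. It satisfies $\Psi_p(Z(t))=e^{tX}\Psi_p(Z)$, where $X$ is the sum of the $X_h$ acting on their respective tensor factors. By assumption $X\Psi_p(Z)=0$, so $\Psi$ is constant along the curve. Injectivity gives $\dot Z=0$. Now apply (F3) to the compact set of arrays in part 2 of Lemma~\ref{lm:tests}.
\end{proof}

The next lemma is Le Cam's two-point method in our setting.

\begin{lemma}\label{lm:twopoint}
Let $D^0,D^1$ satisfy Assumptions~\ref{A3} and~\ref{A5}, and let $8\epsilon\le\min\{1,\|D^0-D^1\|_\infty\}$. Suppose that under every strategy, the Kullback--Leibler divergence between the two laws of one episode without rewards is at most $\kappa$. Then $N_T(\epsilon)+1\ge1/(2\kappa)$, where $1/0=\infty$.
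\end{lemma}

\begin{proof}[Lemma \ref{lm:twopoint}]
Let $\mu$ be uniform on $\{0,1\}$, and fix distinct actions $a^0,a^1$. Environment $\theta$ has densities $D^\theta$. It pays $8\epsilon$ if the first action is $a^\theta$, and all its other rewards are zero. Define
$$f(D,x,a^\theta)=\max\{0,\ 8\epsilon-\|D-D^\theta\|_\infty\}\qquad(x\in\cX_1,\ \theta\in\{0,1\}),$$
and $f=0$ elsewhere. The first layer has one state and $Q^*$ vanishes on the other layers. So Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold with $\cF=\{f\}$. One observed reward for action $a^0$ would reveal $\theta$.

The simulators are independent of $\theta_R$. The first action of $\hat\pi$ is therefore a randomized test of $\theta_R$ based on at most $N+1$ episodes without rewards. If $(N+1)\kappa<1/2$, the chain rule and Pinsker's inequality bound the total variation between the two laws of these episodes by $1/2$. The test then errs with probability at least $1/4$, and the left side of (\ref{eq:goal}) is at least $2\epsilon$.
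\end{proof}

Fix a $C^\infty$ density $P$ on $\R^d$ that is supported in the unit cube, and a ball on which $P\ge1/2$. Fix a $C^\infty$ function $\psi$ supported in that ball, with $\int\psi=0$ and $\|\psi\|_\infty=1/4$. Choose $C_0$ so that $P+z\psi$ satisfies Assumption~\ref{A3} with constant $C_0/2$ whenever $|z|\le1$. Let $P_h,\psi_h$ be the translates to $\cX_h$, and put
$$D^z_s=P_h+z_s\psi_h\qquad(s\in\cS_h).$$
If $z\in\cZ_\rho$ and $4\zeta<\rho\le1$, then $D^z$ satisfies Assumptions~\ref{A3} and~\ref{A5}. States in different layers are at distance at least one, because their densities live on disjoint unit cubes. Note also that $\|D^z-D^{z'}\|_\infty=\|z-z'\|_\infty/4$.

\begin{lemma}\label{lm:kl}
Let $z,z'\in[-1,1]^{\cS}$. Under every strategy, the divergence between the laws of one episode without rewards under $D^z$ and $D^{z'}$ is at most $9^H\|m(z)-m(z')\|_\infty^2$.
\end{lemma}

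\begin{proof}[Lemma \ref{lm:kl}]
Consider a trajectory whose first $H-1$ actions form the path $p$, and put $\xi_h=\psi_h(x_h)/P_h(x_h)\in[-\frac12,\frac12]$. Up to a factor that does not depend on $z$, its likelihood is
$$\ell(z)=\E_p\prod_h(1+z_{s_h}\xi_h)=\sum_Im_{p,I}(z)\prod_{h\in I}\xi_h .$$
The first expression gives $\ell(z')\ge2^{-H}$. The second gives $|\ell(z)-\ell(z')|\le(3/2)^H\|m(z)-m(z')\|_\infty$. The likelihood ratio is thus within $3^H\|m(z)-m(z')\|_\infty$ of one. The claim follows because the Kullback--Leibler divergence is at most the $\chi^2$ divergence.
\end{proof}

\begin{proof}[Theorem \ref{thm:rate}]
\emph{Parts 1 and 3.} Telescoping the Bellman equations shows that the loss of a policy is $\sum_h\E[\max_aQ^*_\theta(x_h,a)-Q^*_\theta(x_h,a_h)]$. For the policy that is greedy for $f^*(\hat D,\cdot,\cdot)$, Assumptions~\ref{A2} and~\ref{A4} bound this by $2HC_L\|\hat D-D_\theta\|_\infty$. Take $n$ of the order stated in the theorem. By Lemma~\ref{lm:estimate}, some pair in $\cT\times\cF$ then has expected loss at most $\epsilon/2$.

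For each pair, the $B$ rewards recorded by Select are independent and lie in $[0,H]$. Their mean is the expected real-world value of deploying that pair. By Hoeffding's maximal inequality, the selection loses at most $2H\sqrt{\log(2F|\cT|)/(2B)}\le\epsilon/2$ in expectation. This proves (\ref{eq:goal}).

\emph{Part 2.} Let $\nu<\infty$. Fix a small $\rho$ and let $\zeta<\rho/4$. For every small $\epsilon$, Proposition~\ref{prop:order} provides $z,z'\in\cZ_\rho$ with $\|z-z'\|_\infty\ge32\epsilon$ and $\|m(z)-m(z')\|_\infty\le C\epsilon^\nu$. Lemmas~\ref{lm:twopoint} and~\ref{lm:kl} give $N_T(\epsilon)\ge c\epsilon^{-2\nu}$.

The other term comes from the classical bump construction \citep{tsybakov}. Let $x_0$ be the center of the ball supporting $\psi_1$. Take $D^0=D^z$, and obtain $D^1$ by adding $32\epsilon\,\psi_1(x_0+(x-x_0)/b')$ to the density at $s_1$, where $b'=C\epsilon^{1/\alpha}$. For large $C$ and small $\epsilon$, $D^1$ satisfies Assumptions~\ref{A3} and~\ref{A5}, and $\|D^0-D^1\|_\infty=8\epsilon$. The likelihood ratio involves only $x_1$, and $D^0_{s_1}\ge1/4$ on the ball. The divergence per episode is therefore $\mathcal O(\epsilon^{2+d/\alpha})$, and Lemma~\ref{lm:twopoint} applies.

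If $\nu=\infty$, two distinct separated vectors have the same moments. Each moment is homogeneous, so we can scale both vectors into some $\cZ_\rho$. For small $\zeta$ and $\epsilon$, Lemmas~\ref{lm:twopoint} and~\ref{lm:kl} apply with $\kappa=0$.
\end{proof}

\section{Proof of Lemma \ref{lm:gate}}

\begin{proof}[Lemma \ref{lm:gate}]
Describe a state by its vectors $u,v\in\R^r$ of input and output values, and associate with it the matrix $R_s=(1,u)(1,v)^\top$. Then $M_\cC(z)=|\cC|^{-1}\sum_sz_sR_s$. We ignore the bound on the values until the end. Let $q=\dim\cK$. Choose a basis $y^1,\dots,y^q$ of $\cK$ with $\sum_{l=1}^q l\,y^l=\mathbf 1$, and put $y^0=-\sum_{l=1}^qy^l$. We add states in three groups, writing $e_i$ for the standard basis vectors.

\emph{Core states.} For $l=0,\dots,q$, add a state with $v_j=t_{lj}$ and $u_i=y^l_i/t_{li}$, where the $t_{lj}$ are nonzero reals. Its matrix has diagonal $y^l$. For $i\ne j$, the $(i,j)$ entries of the core matrices sum to $\beta_{ij}=\sum_ly^l_i\,t_{lj}/t_{li}$. Since $\mathbf 1\in\cK$, some $y^l_i$ is nonzero, so $\beta_{ij}$ is a nonzero Laurent polynomial in $t$. Choose $t$ so that every $\beta_{ij}\ne0$.

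\emph{Off-diagonal corrections.} For each $i\ne j$, add a state with $u=-\beta_{ij}t'_{ij}e_i$ and $v=e_j/t'_{ij}$. Let $\bar u,\bar v$ be the sums of $u,v$ over all states so far. Each of their coordinates is a nonconstant Laurent polynomial in $t'$. Choose $t'$ so that all these coordinates are nonzero.

\emph{Mean corrections.} For each $i$, add the states $(u,v)=(-\bar u_ie_i,0)$ and $(u,v)=(0,-\bar v_ie_i)$.

There are $(q+1)+r(r-1)+2r=r^2+r+1+q$ states, and $\sum_sR_s=|\cC|E_{00}$. Let $\mathcal L$ be the space of matrices with diagonal in $\cK$. It contains every $R_s$. The span of the $R_s$ contains $E_{00}$. By the mean corrections it then contains every $E_{i0}$ and $E_{0j}$, and by the off-diagonal corrections every $E_{ij}$ with $i\neq j$. By the core states it is all of $\mathcal L$. Since $\dim\mathcal L=(r+1)^2-r+q=|\cC|$, the map $M_\cC$ is a bijection onto $\mathcal L$. This proves part 1.

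The diagonal of $M_\cC(z)$ is $|\cC|^{-1}\sum_{l=1}^q(z_l-z_0)y^l$, where $z_l$ is the entry at core state $l$. It vanishes only if $z_0=\dots=z_q$, which proves part 2. For part 3, take $z_l=l$, complete $z$ with distinct entries, and rescale it.

Finally, multiply all inputs and outputs by one small positive constant, so that their values lie in $[-1,1]$. This preserves all the properties above.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Throughout this appendix $T=T_{H,w}$ and $L=w(H-3)$. A \emph{scaling} $\gamma$ assigns a nonzero real number to each wire. An input or output inherits the number of its wire, and we put $\gamma(u_0)=\gamma(v_0)=1$. Write $z'=\gamma\cdot z$ if in every cell
\begin{equation}\label{eq:scaling}
M_\cC(z')_{ij}=\frac{\gamma(v_j)}{\gamma(u_i)}\,M_\cC(z)_{ij}\qquad\text{for all }i,j\ge0 .
\end{equation}
Lemmas~\ref{lm:invisible} and~\ref{lm:visible} show that scalings are exactly what the moments fail to reveal. Lemmas~\ref{lm:upper} and~\ref{lm:pair} then compute the order.

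\begin{lemma}\label{lm:invisible}
Let $z\in[-1,1]^\cS$ and $z'=\gamma\cdot z$, where $\gamma=1$ on all wires $\wo$. Then
$$\|m(z)-m(z')\|_\infty\le2^{H-1}\,|\gamma(\wb_0)^{-1}-1| .$$
\end{lemma}

\begin{proof}[Lemma \ref{lm:invisible}]
Fix a path $p$, and let $\cC_1,\dots,\cC_H$ be the cells that it visits. The probability of a sequence of states in these cells is $\prod_h|\cC_h|^{-1}$ times one factor $1+v_j(s_h)u_i(s_{h+1})$ for each pass or probe, where $j=0$ for a probe. Expanding these factors writes $m_{p,I}(z)$ as a sum of at most $2^{H-1}$ terms
$$\prod_{h=1}^H(W_h)_{i_hj_h},\qquad W_h=\begin{cases}M_{\cC_h}(z)&h\in I,\\ M_{\cC_h}(\mathbf 1)=E_{00}&h\notin I.\end{cases}$$
Each term has absolute value at most one, and $i_1=j_H=0$. For each $h<H$ there are three possibilities: $j_h=i_{h+1}=0$; or $v_{j_h}$ and $u_{i_{h+1}}$ lie on the same wire; or $j_h=0$ and $u_{i_{h+1}}$ lies on a probed wire.

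The transformation in (\ref{eq:scaling}) fixes $E_{00}$. So replacing $z$ by $z'$ multiplies the term by $\prod_{h<H}\gamma(v_{j_h})/\gamma(u_{i_{h+1}})$. A factor here can differ from one only at a probe of $\wb_0$, and a path contains at most one such probe.
\end{proof}

In the next two lemmas, fix $\rho>0$, let $z,z'\in\cZ_\rho$, and put $\delta=\|m(z)-m(z')\|_\infty\le2$. Constants in $\mathcal O(\cdot)$ depend only on $T$ and $\rho$.

\begin{lemma}\label{lm:visible}
There is a scaling $\gamma$, equal to one on all grounded wires and with $|\gamma|^{\pm1}=\mathcal O(1)$, such that (\ref{eq:scaling}) holds in every cell up to an additive error $\mathcal O(\delta)$.
\end{lemma}

\begin{proof}[Lemma \ref{lm:visible}]
For a wire $e$, let $\sigma(e)$ be the entry $M_{01}$ of $z$ on its source, and let $\tau(e)$ be the entry $M_{10}$ of $z$ on its sink. Each is half the difference of two entries in one layer, so its absolute value lies in $[\rho/2,1]$. Inputs and outputs inherit these numbers from their wires, and we put $\sigma(u_0)=\tau(v_0)=1$. Primes denote the same quantities for $z'$.

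We claim that for every cell $\cC$, in any layer $h$, and all $i,j$, the number
\begin{equation}\label{eq:invariant}
\sigma(u_i)\,M_\cC(z)_{ij}\,\tau(v_j)
\end{equation}
is a fixed polynomial in $m(z)$. The mean of $z$ on any cell is a moment, obtained by jumping to that cell (or by starting there). Now choose a path as follows. If $i=0$, jump to $\cC$. If $i\ne0$, jump to the source of the wire of $u_i$ and pass to $u_i$. If $j\ne0$, continue by passing from $v_j$ to the sink of its wire. Consider
$$\E_p\big[(z_{s_{h-1}}-\bar z_{\rm source})\,z_{s_h}\,(z_{s_{h+1}}-\bar z_{\rm sink})\big],$$
where bars denote cell means, the first factor is omitted if $i=0$, and the last is omitted if $j=0$. This is a polynomial in the moments. The first factor equals $\sigma(u_i)$ times the $\pm1$ output of the source. The last equals $\tau(v_j)$ times the $\pm1$ input of the sink. Averaging these signs against the transition probabilities leaves $u_i(s_h)$ and $v_j(s_h)$, with $s_h$ uniform on $\cC$. The expectation is therefore (\ref{eq:invariant}), which proves the claim.

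Consequently (\ref{eq:invariant}) changes by $\mathcal O(\delta)$ when $z$ is replaced by $z'$. Applied to a source, this says that $\sigma(e)\tau(e)=\sigma'(e)\tau'(e)+\mathcal O(\delta)$. On a grounded wire, the probe gives the moment $\bar z_{\rm sink}+\tau(e)$, so $\tau(e)=\tau'(e)+\mathcal O(\delta)$. Put $\gamma(e)=1$ on grounded wires and $\gamma(e)=\tau(e)/\tau'(e)$ on the others. On every wire, both $\tau(e)/\tau'(e)$ and $\sigma'(e)/\sigma(e)$ then equal $\gamma(e)+\mathcal O(\delta)$. Solving (\ref{eq:invariant}) for $M_\cC(z')_{ij}$ completes the proof.
\end{proof}

\begin{lemma}\label{lm:upper}
$\|z-z'\|_\infty=\mathcal O(\delta^{1/3^L})$.
\end{lemma}

\begin{proof}[Lemma \ref{lm:upper}]
Take $\gamma$ from Lemma~\ref{lm:visible} and put $\lambda_k=\gamma(\wb_k)$, so that $\lambda_0=1$. By part 2 of Lemma~\ref{lm:gate} and compactness, the diagonal of $z$ on every gate has norm bounded below.

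Fix a stage $k$ and write $\lambda=\lambda_k$. On an equality gate, the diagonals of both $z$ and $z'$ are multiples of $(1,1)$. Hence the two ratios $\gamma(v_i)/\gamma(u_i)$ agree up to $\mathcal O(\delta)$. The two equality gates of the stage give
$$\gamma(\wa_k)^{-1}=\lambda+\mathcal O(\delta),\qquad\gamma(\wc_k)=\lambda^2+\mathcal O(\delta).$$
The four ratios on the progression gate are therefore $(\lambda_{k-1}^{\pm1},\lambda,\lambda^2,\lambda^3)$, up to $\mathcal O(\delta)$.

Write the diagonal of $z$ on that gate as $(y+jq)_{j=0}^3$, and put $\delta'=\delta+|\lambda_{k-1}-1|$. The diagonal of $z'$ is an arithmetic progression within $\mathcal O(\delta')$ of the sequence $(\lambda^j(y+jq))_{j=0}^3$. So the two second differences of this sequence,
$$r_0=(\lambda-1)^2y+2\lambda(\lambda-1)q,\qquad r_1=\lambda\big(r_0+(\lambda-1)^2q\big),$$
are $\mathcal O(\delta')$. It follows that
$$(\lambda-1)^2q=r_1/\lambda-r_0=\mathcal O(\delta'),\qquad(\lambda-1)^3y=(\lambda-1)r_0-2\lambda(\lambda-1)^2q=\mathcal O(\delta').$$
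Since $\max\{|y|,|q|\}$ is bounded below, we obtain
$$|\lambda_k-1|^3=\mathcal O\big(\delta+|\lambda_{k-1}-1|\big).$$
By induction, $|\lambda_k-1|=\mathcal O(\delta^{1/3^k})$. Hence $\gamma=1+\mathcal O(\delta^{1/3^L})$ on every wire. The matrices of $z$ and $z'$ thus agree up to $\mathcal O(\delta^{1/3^L})$ on every cell, and each $M_\cC$ is linear and injective.
\end{proof}

\begin{lemma}\label{lm:pair}
There are absolute constants $c_1,t_0\in(0,1/4]$ such that for every $t\in(0,t_0]$, some $z,z'\in\cZ_{c_1/w}$ satisfy
$$\|z-z'\|_\infty\ge c_1t/w,\qquad\|m(z)-m(z')\|_\infty\le2^H\,t^{3^L}.$$
\end{lemma}

\begin{proof}[Lemma \ref{lm:pair}]
For $|\lambda-1|\le1/4$, define
$$\chi(\lambda)=1-\frac{(\lambda-1)^3}{3\lambda-1}=\frac{\lambda^2(3-\lambda)}{3\lambda-1},\qquad y(\lambda)=\frac1{2\lambda}\,(3\lambda-1,\ 2\lambda,\ \lambda+1,\ 2).$$
The vector $y(\lambda)$ is an arithmetic progression, and $y(1)=\mathbf 1$. Its termwise product with $(\chi(\lambda),\lambda,\lambda^2,\lambda^3)$ is
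\begin{equation}\label{eq:progression}
\frac\lambda2\,(3-\lambda,\ 2,\ 1+\lambda,\ 2\lambda),
\end{equation}
which is again an arithmetic progression. Since $3\lambda-1\ge5/4$, we have $|\chi(\lambda)-1|\le\frac45|\lambda-1|^3\le\frac1{80}$, and so $|\chi(\lambda)^{\pm1}-1|\le|\lambda-1|^3$.

Put $\lambda_L=1+t$. For $k=L,\dots,1$, put $\lambda_{k-1}=\chi(\lambda_k)$ if the link of stage $k$ is $(\wo,\wb_{k-1})$, and $\lambda_{k-1}=\chi(\lambda_k)^{-1}$ otherwise. Then $|\lambda_k-1|\le t^{3^{L-k}}$ for $0\le k\le L$. Define a scaling by
$$\gamma(\wo)=1,\qquad\gamma(\wb_k)=\lambda_k\ \ (k\ge0),\qquad\gamma(\wa_k)=\lambda_k^{-1},\quad\gamma(\wc_k)=\lambda_k^2\ \ (k\ge1).$$

For each of the five types of cell, fix a vector $z^\circ$ with distinct entries. On the gates choose it with diagonal $\mathbf 1$, by part 3 of Lemma~\ref{lm:gate}. On sources take $z^\circ=v_1$. Let $z=z^\circ$ on all cells other than the progression gates. On the progression gate of stage $k$, define $z$ by replacing the diagonal of $M_\cC(z^\circ)$ with $y(\lambda_k)$.

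The vector $z'=\gamma\cdot z$ exists. On cells that are not gates, $M_\cC$ is onto. On each equality gate the two ratios are equal, and on each progression gate the new diagonal is (\ref{eq:progression}). So part 1 of Lemma~\ref{lm:gate} applies to every gate.

There are only five types of cell, so $z$ and $z'$ are within $C_1t$ of $z^\circ$ on each cell, for an absolute constant $C_1$. For a small absolute $t_0$, their entries are therefore bounded by an absolute constant $C_2$, and within each cell they are separated by an absolute positive constant. On the source of $\wb_L$, the entries of $z$ and $z'$ differ by $t$.

It remains to separate different cells. At most $3w+2$ wires join two consecutive layers, so a layer has at most $3w$ gates and $6w+4$ other cells. Number these cells by $l\le13w$. On cell $l$, apply the map
$$x\longmapsto\frac l{14w}+\frac{x}{56\,C_2\,w}$$
to the entries of both $z$ and $z'$. Since $M_\cC(\mathbf 1)=E_{00}$, the relation $z'=\gamma\cdot z$ is preserved. For a small absolute $c_1$, the new vectors lie in $\cZ_{c_1/w}$ and are at least $c_1t/w$ apart. Finally $|\lambda_0^{-1}-1|\le2t^{3^L}$, and Lemma~\ref{lm:invisible} bounds the difference of the moments.
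\end{proof}

\begin{proof}[Theorem \ref{thm:main}]
\emph{Part 1.} A layer has at most $(8+8+23)w+2(6w+4)\le60w$ states. It has at most $13w$ cells and at most $8w+(3w+2)\le13w$ inputs. No cell has more than two outputs on the same wire. From any cell there are thus at most $13w$ jumps, $26w$ passes and two probes, so $60w$ actions suffice. A jump reaches each state of its target cell with probability at least $1/23$.

\emph{Part 2.} Any two separated vectors can be scaled by a common factor into some $\cZ_\rho$, and this preserves equality of moments. So Lemma~\ref{lm:upper} shows that $T$ is identifiable, with $\nu\le3^L$. Lemma~\ref{lm:pair} shows that $\nu\ge3^L$. Part 1 of Theorem~\ref{thm:rate} gives $N_T(\epsilon)<\infty$.

\emph{Part 3.} Put $t=32w\epsilon/c_1$. If $c$ is a small enough absolute constant and $\epsilon,\zeta\le c/w$, then $t\le\min\{t_0,1/72\}$, $8\epsilon\le1$ and $4\zeta<c_1/w$. Take $z,z'$ from Lemma~\ref{lm:pair}. The densities $D^z,D^{z'}$ satisfy Assumptions~\ref{A3} and~\ref{A5} and are at least $8\epsilon$ apart. By Lemma~\ref{lm:kl} and the inequality $H\le2\nu$, the divergence per episode is at most $36^Ht^{2\nu}\le(36t)^{2\nu}$. Lemma~\ref{lm:twopoint} gives
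$$N_T(\epsilon)\ \ge\ \tfrac12(36t)^{-2\nu}-1\ \ge\ (72t)^{-2\nu}\ \ge\ \Big(\frac c{w\epsilon}\Big)^{2\nu},$$
where the last step uses $c\le c_1/(72\cdot32)$. The problem built in that lemma has two environments and one predictor, and one observed reward identifies the environment.
\end{proof}

\end{document}
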